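# The True Level of Chebyshev Confidence Sets for Extrinsic Means on Spheres and Projective Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hotz and Kelma obtained $(1-\alpha)$-confidence sets for the extrinsic mean on a closed subset of a sphere by inverting Chebyshev's inequality and projecting the result. We determine the worst-case error probability of these sets over all sample sizes and all distributions. Before the projection, it is $\alpha$ to first order. After the projection, it is $(1+\Theta(\alpha))\,\mathbf P(\chi_1^2\ge1/\alpha)$ on spheres, projective spaces and Grassmann manifolds, and it never exceeds $5.7\,\mathbf P(\chi_1^2\ge 1/\alpha)$. Thus the nominal 95% sets have coverage above 99.995%, and $\alpha=1/7$ already guarantees 95%. The gain is illustrated with projective shape data.

## 1 Introduction and definitions

Directions, axes, subspaces and several kinds of shapes can be represented as points of a closed subset $M$ of the unit sphere $S^k\subset\mathbb R^{k+1}$, cf. Mardia and Jupp (2000). Let $Z_1,\dots,Z_n$ be independent copies of a random variable $Z$ in $M$, with Euclidean sample mean $\bar Z_n$ and Euclidean population mean $q=\mathbf EZ$. Write $\pi(x)$ for the set of points of $M$ closest to $x$, and $\pi(B)=\bigcup_{x\in B}\pi(x)$. The set of *extrinsic population means* is $\mu=\pi(q)$. Since $\pi(x)$ consists of the maximisers of $\langle x,\cdot\rangle$ on $M$, we have $\pi(tx)=\pi(x)$ for $t>0$.

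For $\alpha\in(0,1)$, Hotz and Kelma (2016) deduced from Chebyshev's inequality that
$$C=\Big\{p:\ \|\bar Z_n-p\|^2<\frac{1-\|p\|^2}{\alpha n}\Big\}$$
contains $q$ with probability at least $1-\alpha$. Hence $\pi(C)$ is a $(1-\alpha)$-confidence set for $\mu$. They also showed that $\pi(C)$ is the projection of the open ball $B_\varepsilon(\bar Z_n)$ of radius
$$\varepsilon=\sqrt{\tfrac1{\alpha n}\big(1-\|\bar Z_n\|^2+\tfrac1{\alpha n}\big)}.$$
They judged these sets too large for practice and proposed constructing others from sharper inequalities, as Hotz, Kelma and Wieditz (2016) did on the circle.

In this article, we keep their sets and ask how often they actually fail. That is, we study the *true level*
$$L_M(\alpha)=\sup\mathbf P\big(\mu\not\subseteq\pi(C)\big),$$
where the supremum runs over all $n$ and all distributions on $M$.

For the Euclidean mean, the nominal level $\alpha$ is sharp to first order (Proposition 1). The projection changes this completely. With $G(\alpha)=\mathbf P(\chi^2_1\ge1/\alpha)$, we will see (Theorem 3) that
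$$L_M(\alpha)\le\min\{5.7,\ 1+K\alpha\}\,G(\alpha)$$
for every $M$, where $K$ is an absolute constant. On spheres, projective spaces and Grassmann manifolds, we also have
$$L_M(\alpha)\ge(1+c_M\alpha)\,G(\alpha)$$
for small $\alpha$, with $c_M>0$. So the true level is a normal tail, with one degree of freedom in every dimension, and its relative error is of exact order $\alpha$.

The closest earlier results correspond to $q=0$, where one has to bound $\mathbf P(\|\sum Z_i\|^2\ge n/\alpha)$. For sums of random signs, Pinelis (1994), building on Eaton (1970), obtained the normal tail with the factor $2e^3/9$. Bentkus and Dzindzalieva (2015) found the best factor, and Pinelis (2012) obtained the factor $1+O(\alpha)$. Juškevičius and Šileikis (2026) recently extended the bound with $2e^3/9$ to vector-valued martingales. These inequalities normalise by a bound on the summands. For $q\ne0$, the radius $\varepsilon$ instead involves the *estimated* variance $1-\|\bar Z_n\|^2$, which may be arbitrarily small, while the data may be arbitrarily skewed.

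With estimated variance, normal tail bounds are classical under symmetry (Efron 1969, Pinelis 1994). Without symmetry, the dimension-free empirical Bernstein inequality of Martinez-Taboada and Ramdas (2026) attains the Chernoff critical value as $n\to\infty$. The sets of Ramdas and Martinez-Taboada (2026) attain the normal one as $n\to\infty$ for each fixed distribution and dimension. Our upper bounds are uniform in the sample size, the distribution and the dimension.

Section 2 states the main theorem and proves its lower bound. The upper bounds are proved in Sections 3 and 4. Sections 5 to 7 treat directional data, Grassmann manifolds and shape data, and Section 8 discusses the results.

## 2 Levels for Euclidean and extrinsic means

Throughout, $N$ is a standard normal variable with density $\varphi$ and tail function $\bar\Phi$. The letters $c$ and $K$ denote positive absolute constants which may change from line to line. Put
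$$z=\alpha^{-1/2},\qquad \kappa=z^2/n,\qquad q=s\nu\ \text{ with } s\ge0,\ \|\nu\|=1,\qquad \sigma^2=1-s^2 .$$
Then $G(\alpha)=2\bar\Phi(z)$. Completing the square gives
$$B_\varepsilon(\bar Z_n)=(1+\kappa)\,C.\tag{1}$$

For two-point distributions, $C$ yields the score interval of Wilson (1927). Its poor coverage for rare events, cf. Brown, Cai and DasGupta (2001), gives the following statement.

**Proposition 1.** *If $M$ has at least two points, then for every $n$ there is a distribution on $M$ with $\mathbf P(q\notin C)\ge\alpha-3\alpha^2$.*

*Proof.* Let $\lambda\in(0,1)$ solve $\lambda=\alpha(1-\lambda)^2$, so that $\alpha-2\alpha^2\le\lambda\le\alpha$. Let $Z$ take two values, one of them with probability $\lambda/n$, and let $J$ count its occurrences. Then $q\notin C$ if and only if $(J-\lambda)^2\ge\lambda(1-\lambda/n)/\alpha$. This holds whenever $J\ge1$, and $\mathbf P(J\ge1)\ge1-e^{-\lambda}\ge\lambda-\lambda^2/2$. □

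**Remark 2.** The ball $B_\varepsilon(\bar Z_n)$ does not cover $q$ with normal error probability either. Let $Z=-\nu$ with probability $7z^2/(4n)$ and $Z=\nu$ otherwise. The ball misses $q$ whenever $-\nu$ occurs at most $3z^2/4$ times. In the Poisson limit, this has probability $\exp\{-z^2(1-\frac34\log\frac73+o(1))\}$, which exceeds $e^{-0.37z^2}$ for large $z$.

To cover $\mu$, however, $C$ only needs to meet the ray through $q$. Define the event
$$F=\{tq\notin C\text{ for all }t>0\}.$$
Outside $F$ we have $\mu\subseteq\pi(C)$.

**Theorem 3.** *Let $\alpha\in(0,1)$.*

*(i) For all $k$, all $n$ and all distributions on $S^k$,*
$$\mathbf P(F)\le5!\,(e/5)^5\,G(\alpha)<5.7\,G(\alpha).$$

*(ii) In the same generality, $\mathbf P(F)\le(1+K\alpha)\,G(\alpha)$.*

*(iii) Suppose that $M$ contains two distinct points $x,y\in\pi\big(\frac{x+y}2\big)$. Then $L_M(\alpha)\ge G(\alpha)$. Moreover, there is $c_M>0$ such that $L_M(\alpha)\ge(1+c_M\alpha)G(\alpha)$ for all sufficiently small $\alpha$.*

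*Proof of Theorem 3(iii).* Let $Z$ be uniform on $\{x,y\}$. Then $\sigma=\|x-y\|/2$ and $\bar Z_n=q+\frac{J_n}{2n}(x-y)$, where $J_n$ is a simple random walk and $q\perp x-y$.

If $x\in\pi(p)$, then $\langle p,x-y\rangle\ge0$, and the reverse inequality holds if $y\in\pi(p)$. So $\mu$ can be covered only if $B_\varepsilon(\bar Z_n)$ meets the hyperplane $(x-y)^\perp$. Coverage therefore fails when $\sigma|J_n|/n\ge\varepsilon$. Since $\varepsilon^2\le\kappa(\sigma^2+\kappa)$, it fails when
$$J_n^2\ge nz^2+z^4/\sigma^2.\tag{2}$$
Letting $n\to\infty$ proves the first claim.

For the second, fix $\Lambda\ge5/\sigma^2$ and put $j=\lceil\Lambda z^4\rceil$. Let $n$ be the largest integer of the same parity as $j$ with $nz^2+z^4/\sigma^2\le j^2$. Then $n\sim\Lambda^2z^6$ as $z\to\infty$, and
$$z\le j/\sqrt n\le z+2z^3/(\sigma^2n).$$
Hence $(j-1)/\sqrt n\le z-1/(2\sqrt n)$ for large $z$. For $j\le i\le2j$ of the same parity as $n$, Stirling's formula gives
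$$\mathbf P(J_n=i)\ge(1-Kz^4/n)\,\mathbf P(|\sqrt nN-i|\le1).$$
Sum over $i$ and use $\bar\Phi(z-r)\ge(1+rz)\bar\Phi(z)$ for $0\le r\le z$. This yields
$$\frac{\mathbf P(J_n\ge j)}{\bar\Phi(z)}\ge\Big(1-\frac{Kz^4}n\Big)\Big(1+\frac z{2\sqrt n}-\frac{\bar\Phi(2z)}{\bar\Phi(z)}\Big)=1+\frac1{z^2}\Big(\frac1{2\Lambda}-\frac K{\Lambda^2}+o(1)\Big).$$
As $|J_n|\ge j$ implies (2), it remains to choose $\Lambda>2K$. □

Two cases of the upper bounds are trivial. If $\kappa>1$, the open set $C$ contains $0$. If $s=1$, then $\bar Z_n=q$, and $tq\in C$ for $t$ slightly less than $1$. In both cases $\mathbf P(F)=0$, so **we assume $\kappa\le1$ and $s<1$** up to the end of Section 4.

We first give a short argument which explains why the projection helps: although $C$ may miss $q$ rather often, it rarely misses a suitably shrunken copy of $q$. We need the following consequence of Lieb's concavity theorem, see Tropp (2012, Corollary 3.3).

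**Theorem 4** (Lieb, Tropp). *For a fixed Hermitian matrix $H$ and a bounded random Hermitian matrix $Y$,*
$$\mathbf E\operatorname{tr}\exp(H+Y)\le\operatorname{tr}\exp(H+\log\mathbf Ee^Y).$$

**Proposition 5.** *With $I(y)=\frac{1+y}2\log(1+y)+\frac{1-y}2\log(1-y)$,*
$$\mathbf P(F)\le2e^{-nI(\sqrt\kappa)}\le2e^{-1/(2\alpha)}.$$

*Proof.* Given $\tau>0$, choose $\lambda>\beta\ge0$ with $\tanh\beta=s\tanh\lambda$ and $\lambda^2-\beta^2=\tau^2$. This is possible by continuity, since $\beta$ stays bounded as $\lambda\to\infty$.

Let $\Gamma$ be a Clifford representation, i.e. a linear map from $\mathbb R^{k+1}$ to traceless Hermitian matrices with $\Gamma(x)^2=\|x\|^2\,\mathrm{Id}$. The normalised trace of $e^{\Gamma(x)}$ is $\cosh\|x\|$, and
$$\mathbf Ee^{\lambda\Gamma(Z)}=\cosh\lambda\ \mathrm{Id}+s\sinh\lambda\ \Gamma(\nu)=\frac{\cosh\lambda}{\cosh\beta}\,e^{\beta\Gamma(\nu)}.$$
Applying Theorem 4 to each summand in turn gives
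$$\mathbf E\cosh\Big\|\sum_{i=1}^n(\lambda Z_i-\beta\nu)\Big\|\le\Big(\frac{\cosh\lambda}{\cosh\beta}\Big)^n\le\cosh^n\tau.$$
The last step holds because $y\mapsto\log\cosh\sqrt y$ is concave and vanishes at $0$. On $F$ we have $(\beta/\lambda)\nu\notin C$, so the norm above is at least $n\tau\sqrt\kappa$. Markov's inequality and optimisation over $\tau$ give the first bound. The second follows from $I(y)\ge y^2/2$. □

For $q=0$, this bound is contained in Theorem 2 of Juškevičius and Šileikis (2026). For fixed $\alpha n$, its exponent is attained by the uniform distribution on two antipodal points.

## 3 Comparison with the normal distribution

Proposition 5 exceeds the normal tail by a factor of order $z$. To remove this factor, we let the shrinkage depend on the data. Put
$$h=\frac{\sqrt\kappa}\sigma,\qquad\gamma=hs,\qquad\omega=\frac s{1+2s},\qquad\theta=2\omega(1-\omega)\le\frac12 .$$
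For $s\le\frac12$ we have $\theta\ge\frac34s\ge s^2/\sigma^2$, and for $s>\frac12$ we have $\frac14\le\omega\le\frac13$. Hence
$$\gamma^2\le\theta\kappa\ \text{ if }s\le\tfrac12,\qquad\qquad\theta\ge\tfrac13\ \text{ if }s>\tfrac12.\tag{3}$$
Let $X=h(Z-q)$, define $X_i$ likewise, and let $S=\sum_{i=1}^n X_i$. Since $\|Z\|=1$,
$$\mathbf EX=0,\qquad0<\|X\|\le2h,\qquad\|X\|^2=\kappa-2\gamma\langle X,\nu\rangle.\tag{4}$$

**Proposition 6.** *There are a linear form $\ell$ and an invertible linear map $A$ such that, for every $x$, the equation*
$$t^2+\theta(\langle x,\nu\rangle-\gamma t)^2=\|x\|^2\tag{5}$$
*has the roots $t=\ell(x)\pm\|Ax\|$. They satisfy $\|Ax\|\le\|x\|$ and $|\ell(x)|\le h\|Ax\|$. On $F$,*
$$\ell(S)+\|AS\|\ge z^2.$$

*Proof.* With $B=1+\theta\gamma^2$, solving (5) gives
$$\ell(x)=\frac{\theta\gamma\langle x,\nu\rangle}B,\qquad\|Ax\|^2=\frac{\|x\|^2}B-\frac{\theta\langle x,\nu\rangle^2}{B^2}\ge\frac{\|x\|^2}{2B^2}.$$
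The stated properties of $\ell$ and $A$ follow.

Now let $x=\bar Z_n-q$, $y=\langle x,\nu\rangle-\kappa s$ and $s'=s+\omega y$. Since $y\ge-1-2s$, we have $s'\ge0$. As $C$ is open, $s'\nu\notin C$ on $F$, even if $s'=0$. Thus, on $F$,
$$\begin{aligned}0&\le\|\bar Z_n-s'\nu\|^2-\kappa(1-s'^2)\\&=\|x\|^2-\kappa\sigma^2-\big(2\omega-(1+\kappa)\omega^2\big)y^2\ \le\ \|x\|^2-\kappa\sigma^2-\theta y^2.\end{aligned}$$
Multiplying by $n^2h^2$ gives $z^4+\theta(\langle S,\nu\rangle-\gamma z^2)^2\le\|S\|^2$. So $z^2$ lies between the two roots belonging to $S$. □

We next pass to real random variables. Let $W=AX$. For a unit vector $u$, define $\zeta_u$, conditionally on $X$, by
$$\zeta_u=\ell(X)\pm\|W\|\quad\text{with probabilities}\quad p_\pm=\tfrac12\Big(1\pm\frac{\langle W,u\rangle}{\|W\|}\Big).$$
Then $\mathbf E(\zeta_u\mid X)=\ell(X)+\langle W,u\rangle$, so $\zeta_u$ is centred.

We use a fact that goes back to Eaton (1970). If $g\in C^2(\mathbb R)$ has a convex second derivative, then for every $a$,
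$$y\mapsto g(a+\sqrt y)+g(a-\sqrt y)\quad\text{is convex on }[0,\infty).\tag{6}$$
Indeed, $\tilde g(r)=g(a+r)+g(a-r)$ has an even and convex second derivative, and $\tilde g'(0)=0$. Hence $\tilde g'(r)/r$ is non-decreasing for $r>0$.

**Proposition 7.** *Let $g_0,\dots,g_n\in C^2(\mathbb R)$ have convex second derivatives, with $g_0$ non-negative and non-decreasing. Suppose that $\mathbf Eg_j(t+\zeta_u)\le g_{j+1}(t)$ for all $j<n$, all real $t$ and all unit vectors $u$. Then*
$$g_0(z^2)\,\mathbf P(F)\le2g_n(0).$$

*Proof.* Put $\Psi_j(a,x)=g_j(a+\|x\|)+g_j(a-\|x\|)$. Writing $x=\|x\|u$, we have
$$\|x+W\|^2=p_+(\|x\|+\|W\|)^2+p_-(\|x\|-\|W\|)^2.$$
Apply (6) with $a+\ell(X)$ in place of $a$ and take expectations:
$$\mathbf E\Psi_j(a+\ell(X),x+W)\le\mathbf Eg_j(a+\|x\|+\zeta_u)+\mathbf Eg_j(a-\|x\|+\zeta_{-u})\le\Psi_{j+1}(a,x).$$
By independence and iteration, $\mathbf E\Psi_0(\ell(S),AS)\le\Psi_n(0,0)=2g_n(0)$. By Proposition 6, $\Psi_0(\ell(S),AS)\ge g_0(z^2)$ on $F$. □

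For $\ell=0$, this use of (6) appears in Juškevičius and Šileikis (2026). It can also be read as a special case of the trace inequality of Kumar and Meka (2026, Theorem 9).

By (4) and (5), the centred pair $(\zeta,\eta)=(\zeta_u,\ \langle X,\nu\rangle-\gamma\zeta_u)$ lies on the plane curve
$$\zeta^2+\theta\eta^2+2\gamma\eta+2\gamma^2\zeta=\kappa.\tag{7}$$
In particular, $\mathbf E\zeta_u^2\le\kappa$. The dimension has now disappeared from the problem.

For $V>0$ and real $b$, let $\zeta_{V,b}$ be the centred random variable with the two values $t_\pm=\frac b2\pm\sqrt{V+b^2/4}$. It satisfies $\zeta_{V,b}^2=V+b\,\zeta_{V,b}$.

**Proposition 8.** *Let $g\in C^2(\mathbb R)$ have a non-negative, non-decreasing and log-concave second derivative. Then there is a real $r$ such that, for all $u$,*
$$\mathbf Eg(\zeta_u)\le\mathbf Eg(\zeta_{V,b})\le\mathbf Eg(\zeta_{V,b_+}),$$
*where $b_+=\max\{b,0\}$ and*
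$$\delta=\frac{\theta r^2}{1+\theta r^2},\qquad V=\kappa(1-\delta),\qquad b=2\gamma(r-\gamma)(1-\delta).\tag{8}$$

*Proof.* In terms of a divided difference, $\mathbf Eg(\zeta_{V,b})=g(0)+V\,g[t_-,0,t_+]$. Both nodes $t_\pm$ increase with $b$, and the divided difference is non-decreasing in its nodes because $g''$ is non-decreasing. This proves the second inequality.

If $s=0$, the first inequality is an equality. Otherwise (7) is an ellipse with axes parallel to the coordinate axes and with the origin in its interior. By compactness, some centred law on it maximises $\mathbf Eg(\zeta)$. The maximum is a concave function of the prescribed mean, so it has a supporting affine function at the origin. Thus
$$a_0+a_1\zeta+a_2\eta\ge g(\zeta)$$
on the ellipse, with equality on the support of the maximiser. We show that a maximiser can be chosen on two points with distinct $\zeta$-coordinates.

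Suppose that $a_2=0$. By convexity, equality holds either everywhere, in which case every centred law is a maximiser, or only at the two points with extreme $\zeta$.

Suppose that $a_2\ne0$. Equality can then hold only on the half of the ellipse where $a_2\eta$ is smaller. On that half, the difference of the two sides has the form
$$D(t)=a_0'+a_1t-a\sqrt{\rho_0^2-(t-t_0)^2}-g(t)\ge0,\qquad a>0.$$
It decreases with infinite slope from either endpoint into the interior, so all its zeros are interior minima. Three zeros would therefore give five zeros of $D'$ and four of $D''$. But $D''(t)=0$ means
$$a\rho_0^2\big(\rho_0^2-(t-t_0)^2\big)^{-3/2}=g''(t).$$
The left side is strictly log-convex and the right side is log-concave, so there are at most two solutions. Hence $D$ has at most two zeros.

The two support points lie on a line $\eta=-r\zeta$. Substituting this into (7) gives $\zeta^2=V+b\zeta$ with the values in (8). □

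By (8), positive skewness $b>0$ always comes with a loss $\delta$ of variance. The next proposition shows that this loss outweighs the skewness. For small $s$, we need the following case of Pinelis (2006, Theorem 2.1).

**Theorem 9** (Pinelis). *If $\zeta$ is centred and takes values in an interval of length at most $2\rho$, then $\mathbf E(t+\zeta)_+^5\le\mathbf E(t+\rho N)_+^5$ for all real $t$.*

Define
$$f(t)=t_+^5\ \text{ if }s\le\tfrac12,\qquad\qquad f(t)=2\int_0^\infty(t+y)_+^3\,e^{-2y}\,dy\ \text{ if }s>\tfrac12.$$
In the second case, $f'''(t)=6\min\{1,e^{2t}\}$, so $f''$ is convex. Moreover, in that case,
$$e^{-2t}f^{(j)}(t)=2\int_t^\infty(y_+^3)^{(j)}e^{-2y}\,dy\quad\text{is non-increasing for }0\le j\le3.\tag{9}$$

**Proposition 10.** *For every unit vector $u$:*

*(i) $\log\mathbf Ee^{\zeta_u}\le\frac\kappa2-c\kappa\min\{1,h^2\}$ and $\log\mathbf Ee^{2\zeta_u}\le2\kappa$.*

*(ii) $\mathbf Ef(t+\zeta_u)\le\mathbf Ef(t+\sqrt\kappa N)$ for all real $t$.*

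*Proof.* **The case $s\le\frac12$.** Proposition 8 applies to all the test functions involved, so it suffices to consider $\zeta_{V,b_+}$. By (3) and (8),
$$b_+^2/4\le\gamma^2r^2(1-\delta)^2\le\kappa\delta.$$
Its half-range $\rho$ thus satisfies $\rho^2=V+b_+^2/4\le\kappa$, and Theorem 9 gives (ii).

Its cumulant generating function $\psi$ satisfies $\psi''(\lambda)=\rho^2/\cosh^2(\rho\lambda+t_0)$ for some $t_0$. Hence $\psi(2)\le2\kappa$. On at least one of the intervals $[0,\frac14]$ and $[\frac12,\frac34]$ we have $|\rho\lambda+t_0|\ge\rho/8$. Therefore, with some $c\le\frac14$,
$$\psi(1)=\int_0^1(1-\lambda)\psi''(\lambda)\,d\lambda\le\frac{\rho^2}2-c\rho^4\le\frac\kappa2-c\kappa^2.$$
Since $h^2\le4\kappa/3$, this proves (i).

**The case $s>\frac12$, part (i).** From $2\gamma(r-\gamma)\le r^2/2$ and (3), we obtain $b_+\le\delta/(2\theta)\le3\delta/2$. The moments of $\zeta_{V,b_+}$ obey $m_{j+2}=Vm_j+b_+m_{j+1}$ with $m_0=1$ and $m_1=0$. Thus, as formal power series,
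$$\sum_{j\ge0}m_jy^j=\sum_{i\ge0}\frac{V^iy^{2i}}{(1-b_+y)^i}.$$
Using $(2i+l)!\ge(2i)!\,3^l$ for $i\ge1$, we find for $0\le\lambda\le2$ that
$$\begin{aligned}\mathbf Ee^{\lambda\zeta_{V,b_+}}&=1+\sum_{i\ge1}\sum_{l\ge0}\binom{i+l-1}{l}\frac{V^ib_+^l\lambda^{2i+l}}{(2i+l)!}\\&\le\cosh\Big(\lambda\sqrt{\tfrac{V}{1-\lambda b_+/3}}\Big)\le\cosh\Big(\lambda\sqrt{\tfrac{\kappa(1-\delta)}{1-\lambda\delta/2}}\Big).\end{aligned}\tag{10}$$
For $\lambda=2$, Proposition 8 now gives
$$\mathbf Ee^{2\zeta_u}\le\cosh(2\sqrt\kappa)\le e^{2\kappa}.\tag{11}$$

For $\lambda=1$, (10) gives $\log\mathbf Ee^{\zeta_u}\le\frac\kappa2(1-\frac\delta2)$. This suffices if $|r|\ge\gamma/2$, since then $|r|\ge h/4$ and $\delta\ge c\min\{1,h^2\}$. If $|r|<\gamma/2$, then $b\le-\gamma^2/(1+\gamma^2)$. The cumulant generating function $\psi$ of $\zeta_{V,b}$ satisfies $\psi''=V+b\psi'-\psi'^2\le\kappa+b\psi'$. Integrating this inequality gives
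$$\psi(1)\le\kappa\int_0^1(1-y)e^{by}\,dy\le\frac\kappa2-c\kappa\min\{1,h^2\}.$$

**The case $s>\frac12$, part (ii).** We interpolate in a Chebyshev system, cf. Karlin and Studden (1966). Fix $t$, and let
$$Q(y)=a_0+a_1y+a_2y^2+a_3e^{2y}$$
agree with $f(t+y)$ in value and first derivative at $y=\pm\sqrt\kappa$. Such a $Q$ exists because a non-zero function of this form has at most three zeros, counted with multiplicity.

Let $D=Q-f(t+\cdot)$. By Rolle's theorem, $D''$ has zeros $y_1<y_2$ in $(-\sqrt\kappa,\sqrt\kappa)$, and $D'''$ has a zero $y_3$ between them. By (9), $e^{-2y}D'''(y)$ is non-decreasing. Hence $D$ is concave on $[y_1,y_2]$ and convex on the two complementary half-lines. Each half-line contains a double zero of $D$, so $D\ge0$ everywhere.

From $D'''(y_3)=0$ we get $a_3\ge0$. Rolle's theorem for $e^{-2y}D''(y)$ gives a point where $2D''=D'''$. At that point $4a_2=(2f''-f''')(t+y)$, which is non-negative by (9). Using $\mathbf E\zeta_u=0$, $\mathbf E\zeta_u^2\le\kappa$ and (11), we conclude that
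$$\mathbf Ef(t+\zeta_u)\le\mathbf EQ(\zeta_u)\le\frac{Q(\sqrt\kappa)+Q(-\sqrt\kappa)}2=\frac{f(t+\sqrt\kappa)+f(t-\sqrt\kappa)}2.$$
By (6) and Jensen's inequality, the right side is at most $\mathbf Ef(t+\sqrt\kappa N)$. □

*Proof of Theorem 3(i).* Let $y>0$. By Proposition 10(ii), the functions $g_j(t)=\mathbf Ef(y-z^2+t+\sqrt{j\kappa}\,N)$ satisfy the assumptions of Proposition 7. Hence
$$\mathbf P(F)\le\frac{2\,\mathbf Ef(y+zN-z^2)}{f(y)}.\tag{12}$$

For $s\le\frac12$, we conclude as in Pinelis (2006). Put $\lambda=\varphi(z)/\bar\Phi(z)$. Log-concavity of $\bar\Phi$ gives $\mathbf P(\lambda(N-z)\ge t)\le\bar\Phi(z)e^{-t}$ for all real $t$. With $y=5z/\lambda$, the right side of (12) becomes
$$2\cdot5^{-5}\,\mathbf E\big(5+\lambda(N-z)\big)_+^5\le5!\,(e/5)^5\cdot2\bar\Phi(z).$$

For $s>\frac12$, take $y=\frac52$ and $g=f(y+\cdot)$. Then
$$\mathbf Eg(zN-z^2)=\frac{\varphi(z)}z\int_0^\infty\big[g(t)+e^{2t}g(-t)\big]\,e^{-t^2/(2z^2)}\,e^{-t}\,dt.$$
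The bracket is non-decreasing by (9), whereas $e^{-t^2/(2z^2)}$ decreases. Chebyshev's association inequality for the exponential distribution bounds this expression by
$$\bar\Phi(z)\int_{\mathbb R}g(t)e^{-t}\,dt=12e^{5/2}\,\bar\Phi(z).$$
Since $f(\frac52)=\frac{59}2$, we obtain $\mathbf P(F)\le\frac{24}{59}e^{5/2}G(\alpha)<5G(\alpha)$. □

## 4 The asymptotic level

To replace the constant by $1+K\alpha$, we show that only almost one-dimensional distributions with small summands matter. These are then treated by Cramér's change of measure and the Berry–Esseen theorem. We need the following case of Bousquet's inequality, see Boucheron, Lugosi and Massart (2013, Theorem 12.5).

**Theorem 11** (Bousquet). *Let $Y_1,\dots,Y_n$ be i.i.d. centred random vectors with $\|Y_i\|\le b$. Let $R=\|\sum Y_i\|$, and let $v$ be the largest eigenvalue of the covariance matrix of $\sum Y_i$. Then, for $y>0$,*
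$$\mathbf P(R\ge\mathbf ER+y)\le\exp\Big(-\frac{y^2}{2(v+2b\,\mathbf ER+by/3)}\Big).$$

*Proof of Theorem 3(ii).* By part (i), we may assume that $z$ exceeds a large absolute constant. All $O$ and $o$ terms below are uniform in $n$, $k$ and the distribution.

**Step 1: large summands.** Apply Proposition 7 to
$$g_j(t)=\exp\big(t+j\kappa(\tfrac12-c\min\{1,h^2\})\big),$$
which is allowed by Proposition 10(i). This gives
$$\mathbf P(F)\le2\exp\big(-z^2/2-cz^2\min\{1,h^2\}\big).$$
If $h>z^{-9/10}$, the right side is less than $G(\alpha)$. So assume $h\le z^{-9/10}$.

**Step 2: no dominant direction.** Let $v$ be the largest eigenvalue of the covariance matrix of $AS$. We have $\|W\|\le2h$ and $n\mathbf E\|W\|^2\le z^2$, so $\mathbf E\|AS\|\le z$. On $F$, Proposition 6 gives $\|AS\|\ge z^2/(1+h)$. If $v\le z^2-z^{6/5}$, then Theorem 11 with $y=z^2/(1+h)-z$ yields
$$\mathbf P(F)\le\exp\Big(-\frac{z^2}2\big(1+z^{-4/5}-O(z^{-9/10})\big)\Big)\le G(\alpha).$$
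So assume $v>z^2-z^{6/5}$, and let $u$ be a corresponding unit eigenvector. Since $-u$ is one too, it suffices to prove that
$$\mathbf P(F_u)\le(1+Kz^{-2})\,\bar\Phi(z),\qquad\text{where }F_u=F\cap\{\langle AS,u\rangle\ge0\}.\tag{13}$$

**Step 3: a gain in the exponent.** Put
$$\xi=\ell(X)+\langle W,u\rangle,\qquad Y=W-\langle W,u\rangle u,\qquad\Delta=z^2-n\mathbf E\xi^2.$$
Then $|\xi|\le2\|W\|\le4h$ and $|n\mathbf E\xi^2-v|\le3hz^2$. Also $\mathbf E\xi^2+\mathbf E\|Y\|^2=\mathbf E\zeta_u^2\le\kappa$. Hence
$$n\mathbf E\|Y\|^2\le\Delta\le2z^{6/5}.\tag{14}$$

Let $\psi(\lambda)=\log\mathbf Ee^{\lambda\xi}$. Since $\xi=\mathbf E(\zeta_u\mid X)$, Jensen's inequality and Proposition 10(i) give
$$n\psi(1)\le z^2/2-ch^2z^2,\qquad n\psi(2)\le2z^2.$$
For $0\le\lambda\le2$, Taylor's formula and $\kappa\le h^2$ give
$$\psi(\lambda)=\tfrac{\lambda^2}2\mathbf E\xi^2+\tfrac{\lambda^3}6\mathbf E\xi^3+O(h^2\kappa).$$
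Thus $8\psi(1)-\psi(2)=2\mathbf E\xi^2+O(h^2\kappa)$, whence $n\psi(1)\le z^2/2-\Delta/4+Kh^2z^2$. Take a convex combination of the two bounds for $n\psi(1)$, with a small fixed weight on the second. This gives
$$n\psi(1)\le z^2/2-c(\Delta+h^2z^2).\tag{15}$$

**Step 4: the orthogonal component.** Let $\xi_i$ and $Y_i$ be the copies of $\xi$ and $Y$ belonging to $Z_i$. Put
$$T=\sum_{i=1}^n\xi_i,\qquad R=\Big\|\sum_{i=1}^n Y_i\Big\|,\qquad H(r)=\min\{r,\,2r^2/z^2\}.$$
On $F_u$ we have $\|AS\|\ge\max\{R,z^2/2\}$, so $\|AS\|-\langle AS,u\rangle\le R^2/\|AS\|\le H(R)$. By Proposition 6,
$$T\ge z^2-H(R)\quad\text{on }F_u.\tag{16}$$

Define $\tilde{\mathbf P}$ by $d\tilde{\mathbf P}=e^{T-n\psi(1)}\,d\mathbf P$. Under $\tilde{\mathbf P}$ the observations are still i.i.d., each with density $1+O(h)$ with respect to its original law. Since $u$ is an eigenvector, $\mathbf E[\langle W,u\rangle Y]=0$. Together with $\mathbf EY=0$ and $\mathbf Ee^\xi\ge1$, this gives
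$$n\|\tilde{\mathbf E}Y\|\le n\big\|\mathbf E[(e^\xi-1-\langle W,u\rangle)Y]\big\|\le Khn\,\mathbf E[\|W\|\|Y\|]\le Khz\sqrt\Delta.$$
Furthermore, $n\tilde{\mathbf E}\|Y\|^2\le2\Delta$ and $\|Y-\tilde{\mathbf E}Y\|\le4h$. By Theorem 11, there is a fixed $K_0$ such that, for all $t\ge1$,
$$\tilde{\mathbf P}(R>R_t)\le e^{-t},\qquad\text{where }R_t=K_0\big(\sqrt\Delta\,(hz+\sqrt t)+ht\big).$$
From $H(a+b)\le4H(a)+4H(b)$ we get
$$H(R_t)\le K\Delta(h^2+t/z^2)+Kh\min\{t,\,t^2/z^2\}.$$
By (14) and $h\le z^{-9/10}$, this is at most $t/2$ for all $t\ge1$. At $t_0=6\log z$, it gives
$$H_0:=H(R_{t_0})\le o(1)\Delta+Kh.$$
Splitting $\{R>R_{t_0}\}$ at the points $R_{t_0+j}$ and using (16), we obtain
$$\tilde{\mathbf E}\big[e^{z^2-T};F_u,\,R>R_{t_0}\big]\le\sum_{j\ge0}e^{(t_0+j+1)/2-(t_0+j)}\le Kz^{-3}.\tag{17}$$

**Step 5: the main term.** Under $\tilde{\mathbf P}$, the variance of $T$ is $\tilde v=(z^2-\Delta)(1+O(h))$, and its centred summands are bounded by $8h$. By the Berry–Esseen theorem, its distribution function is uniformly within $Kh/z$ of a normal one with variance $\tilde v$. For any $y$, the function $t\mapsto e^{y-t}\mathbf 1_{\{t\ge y\}}$ has integral $1$ and total variation $2$. Hence
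$$\tilde{\mathbf E}\big[e^{y-T};T\ge y\big]\le(2\pi\tilde v)^{-1/2}+Kh/z.$$
Taking $y=z^2-H_0$ and using (16) gives
$$\tilde{\mathbf E}\big[e^{z^2-T};F_u,\,R\le R_{t_0}\big]\le\frac{\exp(o(1)\Delta+Kh)}{\sqrt{2\pi}\,z}.\tag{18}$$

Finally, $\mathbf P(F_u)=e^{n\psi(1)-z^2}\,\tilde{\mathbf E}[e^{z^2-T};F_u]$. The term $-c\Delta$ in (15) absorbs the term $o(1)\Delta$ in (18). So (15), (17) and (18) yield
$$\mathbf P(F_u)\le\frac{\varphi(z)}z\big(e^{Kh-ch^2z^2}+Kz^{-2}\big).$$
Now $Kh-ch^2z^2\le K^2/(4cz^2)$ and $\varphi(z)/z\le(1+z^{-2})\bar\Phi(z)$, which proves (13). □

## 5 Levels for directional data

Let $M=S^k$. If $\|\bar Z_n\|^2\ge\kappa$, then $\pi(C)$ is the open cap around $\bar Z_n/\|\bar Z_n\|$ with angular radius $\arcsin(\varepsilon/\|\bar Z_n\|)$. Otherwise it is the whole sphere, see Hotz and Kelma (2016, Proposition 6). Two antipodal points satisfy the assumption of Theorem 3(iii) with $\sigma=1$, so the constants there do not depend on $k$. This tells us how to calibrate the cap.

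**Corollary 12.** *Let $\beta$ be sufficiently small, and define $z_\beta$ by $2\bar\Phi(z_\beta)=\beta$. If $z\ge z_\beta+Kz_\beta^{-3}$, then the set $\pi(C)$ computed with $\alpha=z^{-2}$ has coverage at least $1-\beta$ for all $n$ and all distributions. This is false if $1<z\le z_\beta+cz_\beta^{-3}$.*

*Proof.* For $z<z_\beta$, use $L_M\ge G$. For $z=z_\beta+y$ with $y\ge0$, the logarithm of $\bar\Phi(z_\beta)/\bar\Phi(z)$ lies between $z_\beta y$ and $(z+1)y$. Now apply Theorem 3(ii) and (iii). □

For coverage 95%, Theorem 3(i) shows that $z=\sqrt7\approx2.65$ suffices, since $5.7\,G(1/7)<0.047$. No value below $z_{0.05}\approx1.96$ does. Chebyshev's inequality requires $z=\sqrt{20}\approx4.47$.

Lifting a ball to a hemisphere gives a self-normalised inequality of Eaton–Pinelis type which needs no symmetry.

**Corollary 13.** *Let $Y_1,\dots,Y_n$ be i.i.d. centred random vectors with $\|Y_i\|\le1$. Then, for $z>1$,*
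$$\mathbf P\bigg(\frac{\|\sum_i Y_i\|}{\sqrt{z^2+\sum_i(\|Y_i\|^2+\|Y_i\|^4)}}\ge z\bigg)\le\min\{5.7,\ 1+Kz^{-2}\}\ \mathbf P(|N|\ge z).$$

*Proof.* Put $Z_i=(\sqrt{1-\|Y_i\|^2},\,Y_i)$ and write $\bar Z_n=(y,\bar Y_n)$. Outside $F$ there is a $t$ with
$$\|\bar Y_n\|^2<\kappa(1-t^2)-(y-t)^2\le\kappa\Big(1-\frac{y^2}{1+\kappa}\Big)\le\kappa\big(2(1-y)+\kappa\big).$$
Now use $2(1-\sqrt{1-a})\le a+a^2$ for $0\le a\le1$, and apply Theorem 3. □

## 6 Levels for data on Grassmann manifolds

Let $M$ be the Grassmann manifold of $m$-dimensional subspaces of $\mathbb R^{d+1}$ or $\mathbb C^{d+1}$, where $1\le m\le d$. The case $m=1$ gives the projective spaces. The Veronese–Whitney embedding sends a subspace to $m^{-1/2}$ times its orthogonal projector, which has Frobenius norm $1$. Then $\pi(p)$ consists of the subspaces spanned by eigenvectors for the $m$ largest eigenvalues of $p$. It is a single point precisely when the $m$-th and $(m+1)$-st largest eigenvalues differ.

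Let $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ be the eigenvalues of $\bar Z_n$. Hotz and Kelma (2016, Proposition 12) enclose $\pi(C)$ in the ball around the extrinsic sample mean with radius
$$\delta_n=\frac{\sqrt2\,\varepsilon}{\hat\lambda_m-\hat\lambda_{m+1}-\varepsilon},\qquad\text{provided that}\quad\hat\lambda_m-\hat\lambda_{m+1}\ge\sqrt2\,\varepsilon.\tag{19}$$
Otherwise they report all of $M$. The condition in (19) also serves as a test of the hypothesis that the extrinsic mean is not unique.

**Corollary 14.** *(i) We have $G(\alpha)\le L_M(\alpha)\le5.7\,G(\alpha)$, and $L_M(\alpha)=(1+\Theta(\alpha))G(\alpha)$ as $\alpha\to0$. The upper bounds also hold for the enclosing ball.*

*(ii) The supremum of $\mathbf P(\hat\lambda_m-\hat\lambda_{m+1}\ge\sqrt2\,\varepsilon)$, over all $n$ and all distributions with non-unique extrinsic mean, satisfies the same upper and lower bounds.*

*Proof.* For (i), take orthonormal vectors $e_1,\dots,e_{m+1}$. Let $x$ and $y$ be the spans of $e_1,\dots,e_{m-1}$ together with $e_m$ and $e_{m+1}$, respectively. Both belong to $\pi(\frac{x+y}2)$, so all parts of Theorem 3 apply.

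For (ii), suppose that the mean is not unique. Outside $F$, (1) gives a $t>0$ with $\|\bar Z_n-tq\|<\varepsilon$. The $m$-th and $(m+1)$-st eigenvalues of $tq$ coincide. By the Wielandt–Hoffman theorem, the ordered vector of eigenvalues is a 1-Lipschitz function of the matrix in Frobenius norm. Hence $\hat\lambda_m-\hat\lambda_{m+1}<\sqrt2\,\varepsilon$ outside $F$, which gives the upper bounds.

For $Z$ uniform on $\{x,y\}$, we have $\sigma^2=1/(2m)$ and $\hat\lambda_m-\hat\lambda_{m+1}=\sqrt2\,\sigma|J_n|/n$. So the test rejects whenever (2) holds, and the proof of Theorem 3(iii) gives the lower bounds. □

## 7 Application to shape spaces

Projective shapes of five planar landmarks, the first four of which form a projective frame, correspond to points of $\mathbb R\mathrm P^2$ (Mardia and Patrangenaru 2005). Hotz and Kelma (2016, Section 5) analyse $n=100$ simulated observations in this space. Their sample mean has $1-\|\bar Z_n\|^2\approx0.0113$ and $\hat\lambda_1-\hat\lambda_2\approx0.9886$. Their radius $\delta_{100}=0.3713$ corresponds to $\alpha=0.05$.

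By Corollary 14, a ball computed in this way misses the extrinsic mean with probability at most $5.7\,G(0.05)<4.5\cdot10^{-5}$. With $\alpha=1/7$, formula (19) gives $\delta_{100}\approx0.117$. This is less than a third of the original radius, and coverage of 95% is still guaranteed for every distribution.

## 8 Discussion and outlook

The sets of Hotz and Kelma can be calibrated almost as if a normal approximation held exactly, however small the sample and however concentrated or skewed the data. The invariance of $\pi$ under scaling is essential here, since neither $C$ nor $B_\varepsilon(\bar Z_n)$ has this property as a confidence set for the Euclidean mean.

We have not computed the constant $K$ in Theorem 3(ii), nor found the best constant in Theorem 3(i). Two antipodal points with $n=2$ and $\alpha=\frac12$ show that the latter is at least $1/(2G(\frac12))\approx3.18$. This is the best constant for sums of random signs (Bentkus and Dzindzalieva 2015), and it would be interesting to know whether it is also the best one here.
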